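\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ep}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nsc}{\nu_{\rm sc}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\large\bf The Bulk Density of States of}
\centerline{\large\bf Gaussian Flip Matrix Models in Any Dimension}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
The Flip Matrix Model of Bellissard, Magnen and Rivasseau is a simplified form of a Gaussian random potential restricted to a two dimensional Fermi shell. We study the restriction to a general symmetric set of $n$ momenta, with exact momentum conservation. We assume, for some fixed $\delta>0$, that the additive energy $\ep n^3$ of the set satisfies $\ep\le n^{-\delta}$, and that no nonzero translate of the set contains more than a fraction $1-\delta$ of it. On compact subsets of $(-2,2)$ the averaged density of states is then given pointwise, with all its derivatives, by the semicircle law plus an explicit $O(\ep)$ term, up to an error $O(\ep^{6/5})$. This yields the exact rate of convergence for spherical shells of fixed width in every dimension $d\ge2$. For the original model we obtain, at the same energies, an expansion to all orders in the inverse size of the matrix.

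\section{Introduction}

This paper studies the density of states (DOS) of the random matrices which describe a weakly disordered electron near its Fermi surface. The main result is a pointwise formula for this DOS in the bulk of the spectrum, which includes the leading correction to the semicircle law. It holds for Gaussian disorder, under two conditions on the momenta that spherical shells satisfy in all dimensions $d\ge2$.

The matrices come from the Anderson Hamiltonian \cite{And}
$$
-\Delta+\lambda V(x).
$$
Its localized phase at strong disorder has long been understood \cite{FS,AM}. At weak disorder much of the progress is recent. Black, Drogin and Hern\'andez \cite{BDH} controlled the Green's function somewhat below the energy scale $\lambda^2$. Two preprints \cite{OA1,OA2} report, for uniformly distributed potentials, an interval of absolutely continuous spectrum for $d\ge3$ and pure point spectrum for $d=2$. Building on the first of them, Yang and Yin \cite{YY} proved a local law almost down to the level spacing on tori of dimension $d\ge3$, for a coupling which is polynomially small in the side length.

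The phase space analysis of Poirot \cite{Po} associates a random matrix with the states near the Fermi surface in a cube of side $\lambda^{-2}$. For $d=2$, Bellissard, Magnen and Rivasseau \cite{BMR} simplified it into the $2N\times2N$ Flip Matrix Model. Their theorem, obtained by supersymmetry, states that its DOS is the semicircle law up to $O(1/N)$. They set aside the almost degenerate solutions of the momentum conservation law, and also the case $d\ge3$, where the flip becomes a continuous symmetry. Both difficulties are discussed in \cite{DR}. Bellissard \cite{Bel} conjectured that the semicircle law holds in higher dimensions, and Schenker and Schulz-Baldes \cite{SS} proved this in the sense of moments. Alt \cite{Alt} proved the optimal local law for matrices whose entries are independent up to the flip. Pointwise results are known for other ensembles, such as band matrices \cite{DPS} and Hermitian Wigner matrices \cite{MS}. We know of no pointwise result for the models of \cite{SS}, and of no pointwise expansion beyond the semicircle for the model of \cite{BMR}. Both are given here, away from the edges $\pm2$.

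The proof does not use supersymmetry. It starts from a local law, obtained along the characteristic flow (see \cite{SW}). The quantities followed along the flow are those used for the Anderson model. The fourth moment of the Green's function comes from \cite{BDH}, and it is combined with the kernels $G_{xy}^2$ and $|G_{xy}|^2$ in \cite{OA1,YY}. A spectral gap makes this step shorter in our setting.

The local law by itself is too crude. Its error at resolution $\eta$ is at best $1/(n\eta)$, and the DOS is a priori smooth only at the scale $\eta=n^{-1/2}$. The main additional step is a bound on the Feynman graphs of every order, which allows us to extrapolate the averaged Green's function to the real axis with an error smaller than any power of $1/n$. For Wigner matrices, mesoscopic regularity of this kind was proved by He and Knowles \cite{HK}.

\section{The Flip Matrix Model in any dimension}

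Let $\Gamma$ be a finitely generated abelian group, for instance $\ZZ^d$ or $(\ZZ/L\ZZ)^d$. Let $\Omega=-\Omega$ be a subset with $n$ elements. The Fourier modes of a real white noise form a centered Gaussian family $(V(k))_{k\in\Gamma}$ with
$$
V(-k)=\overline{V(k)},\qquad \EE\,V(k)\overline{V(k')}=\delta_{kk'} .
$$
The normalized restriction of this potential to $\Omega$ is the Hermitian matrix
\be\label{model}
H_{pq}=n^{-1/2}\,V(p-q),\qquad p,q\in\Omega .
\ee
Two choices of $\Omega$ are of particular interest.

\begin{itemize}
\item {\em Sectors.} Take $\Gamma=\ZZ^N$ and $\Omega=\{\pm e_1,\dots,\pm e_N\}$, labelled by $\pm1,\dots,\pm N$. The entries are independent except that the diagonal is constant and $H_{\alpha,\beta}=H_{-\beta,-\alpha}=\overline{H_{\beta,\alpha}}$. This is the Flip Matrix Model of \cite{BMR}, with $n=2N$.

\item {\em Spherical shells.} Fix $d\ge2$ and $\sigma>0$, and take
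\be\label{shell}
\Omega_R=\{p\in\ZZ^d:\ \big||p|^2-R^2\big|\le\sigma R\}.
\ee
This is the Gaussian higher dimensional flip model of \cite{SS}, for a Fermi sphere small enough to exclude Umklapp processes. The radius $R$ is of order $\lambda^{-2}$.
\end{itemize}

Four simplifications of the Anderson model are listed in \cite{BMR}. For the shells we keep the first two, namely the restriction to a thin shell and to a single cube. As in \cite{BMR,SS}, the kinetic energy is taken to be constant on the shell. The grouping into sectors and the simplified conservation rule are both removed. For this model the known result is:

\begin{theorem}[Schenker and Schulz-Baldes \cite{SS}]
For the shells (\ref{shell}), each moment $\EE\,n^{-1}\Tr H^j$ converges, as $R\to\infty$, to the corresponding moment of the semicircle law.
\end{theorem}

\section{The Flip Matrix Model: notations and results}

The geometry of $\Omega$ enters only through the multiplicities of the momentum transfers. We set
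$$
r(k)=\#\{(p,q)\in\Omega^2:\ p-q=k\},\qquad \ep=\frac1{n^3}\sum_k r(k)^2 .
$$
The sum $\sum_k r(k)^2$ is the additive energy of $\Omega$. Since $r(0)=n$, we have $\ep\ge1/n$. Our hypothesis is that
\be\label{hyp}
\ep\le n^{-\delta}\qquad\hbox{and}\qquad r(k)\le(1-\delta)\,n\quad\hbox{for all }k\ne0 .
\ee

Let $\nu$ be the averaged eigenvalue distribution of $H$, and $g(z)=\EE\,n^{-1}\Tr(H-z)^{-1}$. The diagonal of $H$ equals $V(0)/\sqrt n$ and is independent of the other entries. Hence $\nu$ is the convolution of a probability measure with a Gaussian of variance $1/n$, and its Fourier transform obeys $|\hat\nu(t)|\le e^{-t^2/2n}$. It follows that $g(z)=i\int_0^\infty e^{itz}\hat\nu(t)dt$ is entire, that $\nu$ has the density $\nu(E)=\pi^{-1}\im g(E)$, and that
\be\label{zero}
|g^{(j)}(z)|\le C_j\,n^{(j+1)/2}\qquad(\im z\ge0).
\ee
The regularizing effect of $V(0)$ is also used in \cite{BMR}.

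Let $\nsc(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$. Its Stieltjes transform $m=m(z)$ solves $m^2+zm+1=0$. For $z=E+i\eta$ with $|E|\le2-\kappa$ and $0\le\eta\le1$, there is $c=c(\kappa)>0$ such that
\be\label{m}
|m|\le1,\quad \im m\ge c,\quad |m|^2(\eta+\im m)=\im m,\quad |1-sm^2|\ge c\ \ (0\le s\le1).
\ee
The correction to the semicircle law is expressed through
$$
f(y)=\frac{y^2}{(1-y)^2}+\frac{2y^3}{1-y},\qquad
g_1(z)=\frac{m}{1-m^2}\ \frac1n\sum_k f\Big(\frac{r(k)}{n}\,m^2\Big).
$$
For real $E\in(-2,2)$ we have $m=(-E+i\sqrt{4-E^2})/2$, and we put
\be\label{nu1}
\nu_1(E)=\frac1\pi\im g_1(E)=\frac1{\pi n\sqrt{4-E^2}}\sum_k\re f\Big(\frac{r(k)}{n}\,m^2\Big).
\ee
By (\ref{m}), $g_1$ and each of its derivatives are $O(\ep)$ in the above region. Here is the main result.

\begin{theorem}\label{main}
Let $\delta,\kappa\in(0,1)$ and let $l\ge0$ be an integer. There is a constant $C$, depending only on $\delta,\kappa,l$, such that for every $\Gamma$ and every finite symmetric $\Omega\subset\Gamma$ satisfying (\ref{hyp}),
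$$
\sup_{|E|\le2-\kappa}\Big|\frac{d^l}{dE^l}\big(\nu-\nsc-\nu_1\big)(E)\Big|\le C\,\ep^{6/5}.
$$
In particular $\nu=\nsc+O(\ep)$ uniformly on $[-2+\kappa,2-\kappa]$.
\end{theorem}

For sectors $\ep<3/n$, so this contains the $O(1/N)$ bound of \cite{BMR} in the bulk. In that case the expansion can be continued indefinitely.

\begin{theorem}\label{flip}
Consider the Flip Matrix Model of size $n=2N$. There are functions $a_1,a_2,\dots$ on $(-2,2)$ such that, for every $Q\ge1$ and $\kappa\in(0,1)$, uniformly for $|E|\le2-\kappa$,
$$
\nu(E)=\nsc(E)+\sum_{j=1}^{Q-1}\frac{a_j(E)}{n^j}+O(n^{-Q}),\qquad
a_1(E)=\frac{2E^4-11E^2+10}{2\pi(4-E^2)^{3/2}} .
$$
\end{theorem}

\begin{theorem}\label{shells}
Fix $d\ge2$, $\sigma>0$ and $\kappa\in(0,1)$. For the shells (\ref{shell}), as $R\to\infty$ and uniformly for $|E|\le2-\kappa$,
$$
\nu(E)=\nsc(E)+\ep\,\frac{E^4-4E^2+2}{2\pi\sqrt{4-E^2}}+
\begin{cases}O(R^{-1}),&d=2,\\ O(R^{-6/5}),&d\ge3.\end{cases}
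$$
Moreover $\ep\asymp R^{-1}\log R$ if $d=2$, and $\ep\asymp R^{-1}$ if $d\ge3$.
\end{theorem}

Thus in two dimensions the almost degenerate rhombuses leave the limit unchanged, but they change the rate from $1/n$ to $(\log n)/n$.

\medskip\noindent{\bf Remark.} The edges have to be excluded, both here and in the $O(1/N)$ bound of \cite{BMR}. Indeed $\nu(E)e^{nE^2/2}$ is the Laplace transform of a positive measure, so it is log-convex. With $h=n^{-1/2}$ this gives $\nu(2-h)^2\le e\,\nu(2)\,\nu(2-2h)$. Since $\nsc(2)=0$ and $\nsc(2-h)\sim\sqrt h/\pi$, it follows that $\sup_E|\nu-\nsc|\ge cn^{-1/4}$ for large $n$. We do not know whether the second condition in (\ref{hyp}) is needed.

\medskip
Sections 4 to 6 prove Theorem \ref{main}, and Section 7 proves Theorems \ref{flip} and \ref{shells}. We may assume that $\delta\le1/4$ and, by (\ref{zero}), that $n$ is large. Constants depend on $\delta$, $\kappa$ and the other fixed parameters, but never on $\Gamma$, $\Omega$ or $z$. An event has {\em overwhelming probability} if its complement has probability $O(n^{-Q})$ for every $Q$.

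\section{Mean field analysis}

We first pass to direct space. For a character $x\in\hat\Gamma$, let $u_x=n^{-1/2}(x(p))_{p\in\Omega}$. These unit vectors lie in the real Euclidean space $\{v:v_{-p}=\bar v_p\}$, which has dimension $n$. In an orthonormal basis of that space $H$ is real symmetric. It has the law of $\sqrt n\int u_xu_x^T\,dW(x)$, where $W$ is white noise for the Haar probability measure. This law depends only on the Haar average of $u_x^{\otimes4}$.

By Carath\'eodory's theorem, that average is a convex combination of at most $n^4+1$ of the tensors $u_x^{\otimes4}$. Let $\Lambda$ be the set of points used, and let $\mu_x/n>0$ be their weights. From now on $\int dx$ means $\sum_{x\in\Lambda}\mu_x$. All $L^p$ norms and operator products refer to this measure, whose total mass is $n$. Contracting two indices of $u_x^{\otimes4}$ gives $\int u_xu_x^Tdx=1$. If the $B_x$ are independent standard Brownian motions and
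$$
H_t=\sum_{x\in\Lambda}\sqrt{\mu_x}\,B_x(t)\,u_xu_x^T ,
$$
we may therefore take $H=H_1$.

For a kernel $A$ on $\Lambda$, we write $A_x$ for the row $y\mapsto A_{xy}$ and $\|A\|$ for the operator norm on $L^2$. The entrywise product is denoted by $\circ$, and $\Pi$ is the orthogonal projection on the constants. The kernel $P_{xy}=u_x\cdot u_y$ is an orthogonal projection with $\|P_x\|_2=1$.

Let $S=P\circ P$. Its nonzero eigenvalues are those of the map $A\mapsto\int(u_x^TAu_x)u_xu_x^Tdx$ on matrices. These eigenvalues and the norms $\|S_x\|_2$ involve only the fourth moments, so they can be computed with the Haar measure. Since $S_{xy}=n^{-2}\sum_kr(k)x(k)\overline{y(k)}$, the nonzero eigenvalues are the nonzero numbers $r(k)/n$, and
\be\label{S}
S1=1,\qquad \|S_x\|_2^2=\ep,\qquad 0\le S-\Pi\le1-\delta .
\ee
Momenta will not appear again before Section 7, and the letters $k,p,q$ are free until then.

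Fix $z=E+i\eta$ with
\be\label{dom}
|E|\le2-\kappa,\qquad n^{-3/4}\le\eta\le1,
\ee
and let $m=m(z)$. For $0\le t\le1$ put $z_t=z+(1-t)m$ and $\eta_t=\im z_t$. By (\ref{m}),
$$
\int_0^1\eta_s^{-1}ds\le C\log n,\qquad \int_0^t\eta_s^{-1-\alpha}ds\le C_\alpha\,\eta_t^{-\alpha}\quad(\alpha>0).
$$
We define time dependent symmetric kernels by
$$
G_{xy}=u_x^T(H_t-z_t)^{-1}u_y,\qquad \xi=G-mP,\qquad K=G\circ G,\qquad \Theta=G\circ\bar G,
$$
and we set $D_x=\xi_{xx}$. Since $z_0=-1/m$, we have $\xi=0$ at $t=0$. The resolvent bound and the Ward identity read
\be\label{ward}
\|G\|\le1/\eta_t,\qquad \|G_x\|_2^2=\im G_{xx}/\eta_t .
\ee
It\^o's formula gives $dG=Ydt+dM$, where $M_0=0$ and
$$
Y_{xy}=\int G_{xw}D_wG_{wy}\,dw,\qquad dM_{xy}=-\sum_w\sqrt{\mu_w}\,G_{xw}G_{wy}\,dB_w .
$$
Consequently, writing $M^{\rm d}$ for the diagonal of $M$,
\begin{align}
dD&=KD\,dt+dM^{\rm d},\label{dD}\\
dK&=K^2dt+2\,G\circ(Ydt+dM),\label{dK}\\
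d\Theta&=\Theta^2dt+2\re\big[\bar G\circ(Ydt+dM)\big].\label{dT}
\end{align}
Keeping only the first terms of (\ref{dK}) and (\ref{dT}) gives the mean field values
$$
\hat K_t=m^2S(1-tm^2S)^{-1},\qquad \hat\Theta_t=|m|^2S(1-t|m|^2S)^{-1}.
$$
By (\ref{m}) and (\ref{S}),
\be\label{mf}
\|\hat K_t\|\le C,\qquad \hat\Theta_t1=\im m/\eta_t,\qquad \|\hat\Theta_t(1-\Pi)\|\le1/\delta .
\ee

Fix $0<a\le\delta/20$, and define the control parameters
$$
\psi=\Big(\ep+\frac1{n\eta}\Big)^{1/2},\qquad J=n^a\psi^2,\qquad \gamma=n^a\psi^{1/2},\qquad \Psi=\gamma^2=n^{2a}\psi .
$$
Then $\psi^2\le2n^{-\delta}$, $\gamma\le2n^{-\delta/5}$ and $\Psi^4=o(J)$.

\begin{prop}\label{local}
For $z$ in (\ref{dom}), with overwhelming probability, for all $t\in[0,1]$ and $x,y\in\Lambda$,
$$
{\rm(a)}\ \ |\xi_{xy}|\le\Psi,\qquad
{\rm(b)}\ \ \|G_x\|_4^4\le\frac J{\eta_t},\qquad
{\rm(c)}\ \ \|K-\hat K\|,\ \|\Theta-\hat\Theta\|\le\frac\gamma{\eta_t}.
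$$
\end{prop}

\pf All the inequalities are strict at $t=0$. Stop the process at the first time $\tau$ at which one of them becomes an equality, or at time $1$. We show that, with overwhelming probability, they all hold up to $\tau$ with an extra factor $o(1)$. The proposition then follows by continuity.

For $t\le\tau$, (a) and (\ref{ward}) give $|G_{xy}|\le C$ and $\|G_x\|_2^2\le C/\eta_t$. Therefore
\be\label{Y}
\|Y_x\|_\infty\le C\Psi\eta_t^{-1},\qquad \|Y_x\|_2\le C\Psi\eta_t^{-3/2},\qquad \|Y_x\|_4\le C\Psi\eta_t^{-5/4}.
\ee
The bracket of $M_{xy}$ with its conjugate is $\int_0^t(\Theta_s^2)_{xy}ds$, which is at most $CJ\log n$ by (b). Apply the exponential martingale inequality for each dyadic value of the bracket above $n^{-4}$. With overwhelming probability, for all $x,y$ and $t\le\tau$,
\be\label{M}
|M_{xy}(t)|^2\le(\log n)^3\Big(\int_0^t(\Theta_s^2)_{xy}\,ds+n^{-4}\Big)\le n^{2a}\psi^2 .
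\ee

\noindent{\em The bound (a).} Let $p=2/a$. Interpolation between $L^2$ and $L^\infty$ gives $\|S^j-\Pi\|_{p\to p}\le2(1-\delta)^{2j/p}$. Hence
$$
\hat K_t=\frac{m^2}{1-tm^2}\,\Pi+\sum_{j\ge1}t^{j-1}m^{2j}(S^j-\Pi)
$$
has norm at most $C$ on $L^p$. The kernels $K$ and $\hat K$ are dominated entrywise by $\Theta$ and $\hat\Theta$, so their norms on $L^\infty$ are at most $C/\eta_t$. Interpolating with (c), we find
$$
\|K_t\|_{p\to p}\le C+C\gamma^{2/p}/\eta_t .
$$
The time integral of this bound is $O(1)$. By (\ref{dD}), (\ref{M}) and Gronwall's lemma, $\|D\|_p\le Cn^{1/p+a}\psi$. The function $w\mapsto G_{xw}G_{wy}$ has norm at most $C/\eta_t$ in $L^1$ and in $L^\infty$, so H\"older's inequality gives $|Y_{xy}|\le C\|D\|_p/\eta_t$. Integrating in time,
$$
|\xi_{xy}|\le Cn^{3a/2}\psi\log n=o(\Psi).
$$

\noindent{\em The bound (b).} For any function $\phi$ we have $\|S\phi\|_2\le\sqrt\ep\,\|\phi\|_1$ and $\|\Pi\phi\|_2\le n^{-1/2}\|\phi\|_1$. Split $\Theta=\hat\Theta\Pi+\hat\Theta(1-\Pi)+(\Theta-\hat\Theta)$. The middle term is an operator of norm at most $1/\delta$ times $S$. Since $\|\Theta_x\|_1\le C/\eta_t$ and $\|\Theta_x\|_2^2\le J/\eta_t$, we get
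$$
\|(\Theta^2)_x\|_2\le C\Big(\frac1{\sqrt n\,\eta_t^2}+\frac{\sqrt\ep}{\eta_t}+\frac{\gamma\sqrt J}{\eta_t^{3/2}}\Big).
$$
Take the $L^2$ norm in $y$ of the first inequality of (\ref{M}). This gives
$$
\eta_t\|M_x\|_4^4\le C(\log n)^8(\psi^2+\gamma^2J)=o(J).
$$
In $G=mP+\int_0^tYds+M$, the first term contributes $O(\ep)$ to $\eta_t\|G_x\|_4^4$. The second contributes $O(\Psi^4)$ by (\ref{Y}). Both are $o(J)$.

\medskip\noindent{\em The bound (c).} The martingale terms of (\ref{dK}) and (\ref{dT}) are built from the symmetric kernels $A^w_{xy}=G_{xw}G^\sharp_{xy}G_{wy}$, where $G^\sharp$ is $G$ or $\bar G$. Let $\|\phi\|_2=1$. Then
$$
(A^w\phi)(x)=G_{xw}Z_{xw},\qquad Z_{xw}=\int G^\sharp_{xy}\phi(y)G_{yw}\,dy .
$$
By (\ref{ward}), $\iint|Z_{xw}|^2\le C\eta_t^{-3}$. By the Schwarz inequality, $|Z_{xw}|^2\le\rho(x)\rho(w)$, where $\rho=\Theta|\phi|$ satisfies $\|\rho\|_2\le C/\eta_t$. Now use $|G_{xw}|^2\le\sqrt J+|G_{xw}|^4/\sqrt J$, and apply the Schur test with (b):
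\be\label{var}
\int\|A^w\phi\|_2^2\,dw\le C\sqrt J\,\eta_t^{-3}+\frac1{\sqrt J}\,\frac J{\eta_t}\,\|\rho\|_2^2\le C\sqrt J\,\eta_t^{-3}.
\ee

We need the continuous form of a standard matrix martingale inequality (compare \cite{Tr}). Suppose $X_0=0$ and $dX=\sum_wF_wdB_w$, where the $F_w$ are self-adjoint and $\|\sum_wF_w^2\|\le v(t)$ with $v$ deterministic. For $0\le s\le1$ one has $\Tr(Fe^{sX}Fe^{(1-s)X})\le\Tr(F^2e^X)$. By It\^o's formula, $\exp(-\frac{\alpha^2}2\int_0^tv)\Tr e^{\alpha X_t}$ is therefore a supermartingale for every real $\alpha$. Hence
$$
\PP\Big(\sup_{s\le t}\|X_s\|\ge y\Big)\le2|\Lambda|\exp\Big(-\frac{y^2}{2\int_0^tv}\Big).
$$
Apply this to the real and imaginary parts of the stopped martingales in (\ref{dK}) and (\ref{dT}), with $v$ given by (\ref{var}), at the times where $\eta_t=2^j\eta$. With overwhelming probability their norms are at most $CJ^{1/4}(\log n)/\eta_t$ for all $t\le\tau$. By the Schur test and (\ref{Y}), we also have $\|G^\sharp\circ Y\|\le C\Psi\eta_t^{-2}$.

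The difference $\Delta=K-\hat K$ thus satisfies
$$
\Big\|\Delta_t-\int_0^t(\hat K\Delta+\Delta\hat K)\,ds\Big\|\le\frac C{\eta_t}\big(\gamma^2+\Psi+J^{1/4}\log n\big)=o(\gamma/\eta_t),
$$
where the term $\gamma^2$ comes from $\Delta^2$. Since $\|\hat K\|\le C$, Gronwall's lemma gives $\|\Delta_t\|=o(\gamma/\eta_t)$.

The same argument applies to $(1-\Pi)(\Theta-\hat\Theta)(1-\Pi)$, by (\ref{mf}) and because $\Pi$ commutes with $\hat\Theta$. Finally (\ref{ward}) and (\ref{mf}) give $(\Theta-\hat\Theta)1=\im D/\eta_t$. So the other three blocks of the self-adjoint operator $\Theta-\hat\Theta$ have norm at most $\Psi/\eta_t=o(\gamma/\eta_t)$. \qed

\section{The correction at leading order}

In this section powers of $1/\eta$ are harmless, because the result will be used only for $\eta$ of order $n^{-b}$ with $b$ very small.

\begin{prop}\label{loop}
For $z$ in (\ref{dom}) and fixed $0<a\le\delta/20$,
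$$
|g(z)-m(z)-g_1(z)|\le C\,n^{5a}\,\eta^{-4}\,\ep^{5/4}.
$$
\end{prop}

\pf Let $\omega=n^{5a}\psi^{5/2}\eta^{-2}$. Since $\psi^2\le2\ep/\eta$, it is enough to obtain an error $O(\omega)$. All the random quantities below are bounded by a fixed power of $n$, so the complement of the event of Proposition \ref{local} is negligible in their expectations.

Gaussian integration by parts gives $1+zg=-n^{-1}\EE\int G_{xx}^2dx$ at $t=1$. Substituting $G_{xx}=m+D_x$, we obtain the exact identity
\be\label{exact}
g-m=\frac m{1-m^2}\,\mathcal V,\qquad \mathcal V=\frac1n\,\EE\int D_x(1)^2\,dx .
\ee

Let $U_t=1+(1-t)\hat K_1$. Then $U_t\hat K_t=\hat K_1=-\dot U_t$, and (\ref{dD}) becomes
$$
D(1)=\int_0^1U_t\,dM^{\rm d}_t+\int_0^1U_t(K_t-\hat K_t)D(t)\,dt .
$$
The last term has $L^2$ norm at most $C\sqrt n\,\gamma\Psi/\eta$, while $\|D\|_2\le\sqrt n\,\Psi$. Write $\tr$ for $n^{-1}$ times the trace on $L^2(\Lambda)$. It\^o's isometry gives
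\be\label{iso}
\mathcal V=\int_0^1\EE\tr(U_t^2K_t^2)\,dt+O(\omega).
\ee
Each of the operators $A=K_t,\ \hat K_t,\ U_t^2-1$ satisfies $\tr A^*A\le CJ/\eta$. Hence by (c),
\be\label{cubic}
\tr\big((U_t^2-1)(K_t^2-\hat K_t^2)\big)=O(\omega),\qquad \tr(K_t^3-\hat K_t^3)=O(\omega).
\ee

It remains to compute the expectation of $\tr K_t^2=n^{-1}\iint G_{xy}^4$, in which $K$ cannot be replaced by $\hat K$. It\^o's formula gives
$$
\frac d{dt}\,\EE\tr K_t^2=6\,\EE\tr K_t^3+\frac4n\,\EE\iint G_{xy}^3Y_{xy}\,dx\,dy .
$$
By (b) and (\ref{Y}), $\|G_x\|_4^3\|Y_x\|_4\le CJ^{3/4}\Psi\eta^{-2}$, so the last term is $O(\omega)$. Using (\ref{cubic}) and $\partial_t\hat K=\hat K^2$, we find
$$
\EE\tr K_t^2=3\tr\hat K_t^2-2\tr\hat K_0^2+O(\omega).
$$
Inserted in (\ref{iso}), this yields
\begin{align*}
\mathcal V&=\tr\hat K_1^2+2\int_0^1\tr(\hat K_t^2-\hat K_0^2)\,dt+O(\omega)\\
&=\tr\big(\hat K_1^2+2\hat K_1-2\hat K_0-2\hat K_0^2\big)+O(\omega)=\tr f(m^2S)+O(\omega).
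\end{align*}
The nonzero eigenvalues of $S$ are the $r(k)/n$, so (\ref{exact}) gives the result. \qed

\section{The graphs of higher order}

The next proposition gains a fixed power of $n$ for each derivative of $g$, compared with Cauchy's estimate.

\begin{prop}\label{smooth}
Fix $0<b\le\delta/5$ and let $\theta=b^2/400$. For every $k\ge0$, $|E|\le2-\kappa$ and $0\le\eta\le n^{-b}$,
$$
|g^{(k)}(E+i\eta)|\le C_k\,n^{1-\theta k}\max(\eta,n^{-3/4})^{-k}.
$$
\end{prop}

\pf For $\eta\le n^{-3/4}$ this follows from (\ref{zero}). So let $n^{-3/4}\le\eta\le n^{-b}$, and keep $z$ and $m=m(z)$ fixed. All kernels are now taken at $t=1$.

\medskip\noindent{\em The expansion.} Let $H'$ be an independent copy of $H$. For small $s\ge0$ put
$$
\chi(s)=\EE\,\frac1n\Tr(H+\sqrt s\,H'-z+sm)^{-1}=\frac1{\sqrt{1+s}}\ g\Big(\frac{z-sm}{\sqrt{1+s}}\Big).
$$
At $s=0$ the argument of $g$ has derivative $(1-m^2)/(2m)$, which is bounded away from zero. The chain rule is then an invertible triangular system, and
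\be\label{chain}
|g^{(k)}(z)|\le C_k\max_{j\le k}|\chi^{(j)}(0)| .
\ee
Expand the resolvent in powers of $\sqrt sH'+sm$, and integrate over $H'$ by Wick's rule. The result is
\be\label{graphs}
\frac{\chi^{(k)}(0)}{k!}=\sum_\pi\EE\,\frac1n\int\mathcal A_\pi(x)\,dx,\qquad
\mathcal A_\pi(x)=\int\prod_{j=0}^{2k}\tilde G_{w_jw_{j+1}} .
\ee
Here $\pi$ runs over the pairings of $\{1,\dots,2k\}$, and $w_0=w_{2k+1}=x$. There is one integration variable $w_i=w_j$ for each pair $\{i,j\}$. The factor $\tilde G_{w_jw_{j+1}}$ equals $D_{w_j}$ if $\{j,j+1\}\in\pi$, and $G_{w_jw_{j+1}}$ otherwise. Indeed a contraction of two neighboring factors $H'$ inserts $s\int u_wG_{ww}u_w^Tdw$, and this combines with the insertion $-sm=-s\int u_w\,m\,u_w^Tdw$ at the same place.

Each $\pi$ defines a connected graph with a fixed root $x$ and $k$ other vertices, all of degree four. Its $2k+1$ lines are $e_j=(w_j,w_{j+1})$. Tadpole lines carry $\xi$. On every other line we write $G=\xi+mP$ and expand, so that each line carries either $\xi$ or $P$. We claim that on the event of Proposition \ref{local} every amplitude $\mathcal A$ so obtained satisfies
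\be\label{claim}
|\mathcal A|\le C_k\,\eta^{-k}\,n^{-\theta(k-1)} .
\ee
Outside that event $\mathcal A$ is bounded by a power of $n$ depending on $k$. So (\ref{claim}) gives $|\chi^{(k)}(0)|\le C_kn\,(n^{-\theta}/\eta)^k$, a bound which also holds for $k=0$. Since $n^{-\theta}/\eta\ge1$, the proposition then follows from (\ref{chain}).

\medskip\noindent{\em Power counting.} Put $\beta=n^{-b/2}$, so that $\Psi\le\gamma\le2\beta$ and $\sqrt\eta\le\beta$. Up to constants, the two kernels obey the following bounds.
$$
\begin{array}{c|ccc}
A&\max|A_{xy}|&\max\|A_x\|_2&\|A\|\\ \hline
\xi&\beta&\eta^{-1/2}&\eta^{-1}\\
P&1&\beta\eta^{-1/2}&\beta\eta^{-1}
\end{array}
$$
Two or three lines joining the same two vertices may be merged into a single line, called a {\em bundle}, whose kernel is their entrywise product. There cannot be four such lines, since the graph is connected. Every bundle satisfies
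\be\label{bundle}
\|A\|\le C\beta/\eta .
\ee
If the bundle contains $P$, the Schur test gives $\|A\|\le C\eta^{-1/2}$. For $\xi\circ\xi\circ\xi$ it gives $C\beta/\eta$. In the remaining case we write $\xi\circ\xi=K-2mP\circ\xi-m^2S$ and use (c).

We read the graph as a product of operators, an idea used in \cite{Bu,MiSp}. Choose any linear order of the lines. Say that a vertex other than the root is {\em opened} by its first line and {\em closed} by its last line. This makes $2k$ {\em events} in all. No line opens and closes the same vertex, since each vertex has at least two lines, even after merging.

Multiply the kernels in the chosen order, and integrate each variable when its vertex is closed. At each stage we have a function of the variables which are currently open. We start from the constant $1$ and end with $\mathcal A$. A line with kernel $A$ multiplies the $L^2$ norm of this function by at most:
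\begin{itemize}
\item $\max|A_{xy}|$, if it carries no event (an {\em idle} line);
\item $\max\|A_x\|_2$, if it carries one event and is not a tadpole;
\item $\|A\|$, if it closes one of its ends and opens the other (a {\em transfer});
\item $Cn$ in all other cases (a {\em bad} line).
\end{itemize}
The second bound is Fubini's theorem for an opening and the Schwarz inequality for a closing. The last bound holds because the kernels are bounded, while adding a variable or integrating one costs at most $\sqrt n$.

Charging a factor $\eta^{-1/2}$ to each event, we conclude that
\be\label{count}
|\mathcal A|\le C_k\,\eta^{-k}\,n^{\#\,{\rm bad\ lines}}\,\beta^{\#\,{\rm gains}} .
\ee
A {\em gain} is an idle $\xi$ line, a $P$ line which is neither idle nor bad, or a bundle which is a transfer. We shall form bundles only when they are transfers. The bound (\ref{count}) is now applied to two kinds of order.

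\medskip\noindent{\em Ordering along the path.} Each position $j\in\{1,\dots,2k\}$ is either the first or the second visit of the path to its vertex. Call $e_j$ a {\em peak} if $j$ is a first visit and $j+1$ is a second visit. All tadpoles are peaks. Let $p$ be the number of peaks and $q$ the number of $P$ lines.

In the order $e_0,\dots,e_{2k}$, the line $e_j$ opens $w_{j+1}$ when $j+1$ is a first visit, and closes $w_j$ when $j$ is a second visit. There are no other events. So no line is bad, and the idle lines are exactly the peaks. This gives at least $q-p$ gains.

Next, exchange each peak $e_j$ which carries $P$ with the preceding line $e_{j-1}$. The latter is not a peak, so these transpositions are disjoint. After the exchange $e_j$ opens $w_j$. It carries no other event, because $w_{j+1}\ne w_j$ was first visited before $j$, and both vertices have later lines. The line $e_{j-1}$ loses one event, and the other lines are unaffected. There is still no bad line, and now every peak is a gain. Using the better of the two orders,
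\be\label{first}
|\mathcal A|\le C_k\,\eta^{-k}\beta^{\max(p,\,q-p)}\le C_k\,\eta^{-k}\beta^{(p+q)/3}.
\ee

\noindent{\em Ordering by vertices.} Number the vertices $1,\dots,k$ in the order of their first visits. Give the root the number $0$ on $e_0$ and the number $k+1$ on $e_{2k}$. Each vertex has a smaller neighbor. Call it a {\em sink} if it has no larger neighbor. The line following the first visit to a sink is a peak, so there are at most $p$ sinks.

If $v$ is not a sink, let $\ell(v)>v$ be its largest neighbor. Let $T$ be the number of values that $\ell$ takes in $\{1,\dots,k\}$. Only one vertex has $\ell(v)=k+1$, and each vertex has at most four neighbors. Hence
$$
T\ge(k-1-p)/4 .
$$

Order the lines according to their larger end, with ties resolved as follows. For each of the $T$ values $y$, choose one $v$ with $\ell(v)=y$. Merge the lines between $v$ and $y$ if there are several, and put the resulting line first among those with larger end $y$. It opens $y$ and closes $v$, so it is a transfer. For every other $y$, put first any line which is not a tadpole.

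In this order no line opens its smaller end, no tadpole opens a vertex, and a line can close its larger end only if that end is a sink. So there are at most $p$ bad lines.

Suppose that $T_1$ of the $T$ chosen transfers are single lines and $T_2$ are bundles. There remain at least $2k+1-T_1-3T_2$ lines, and together they carry $2k-2T_1-2T_2$ events. So at least $T_1-T_2$ of them are idle, and at most $q$ of these carry $P$. The number of gains is therefore at least
$$
T_2+(T_1-T_2-q)_+=\max(T_2,\,T_1-q)\ge(T-q)/2 .
$$
Since $\beta\ge1/n$, (\ref{count}) gives
\be\label{second}
|\mathcal A|\le C_k\,\eta^{-k}\,n^{2(p+q)}\,\beta^{(k-1)/8}.
\ee

If $p+q\le b(k-1)/64$, the bound (\ref{second}) is at most $C_k\eta^{-k}n^{-b(k-1)/32}$. Otherwise the bound (\ref{first}) is at most $C_k\eta^{-k}n^{-b^2(k-1)/384}$. This proves (\ref{claim}). \qed

\noindent{\bf Proof of Theorem \ref{main}.} Let $0<h\le n^{-b}$. Taylor's formula on a vertical segment reads
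\be\label{taylor}
g^{(l)}(E)=\sum_{j<k}\frac{(-ih)^j}{j!}\,g^{(l+j)}(E+ih)+\frac{(-i)^k}{(k-1)!}\int_0^hy^{k-1}g^{(l+k)}(E+iy)\,dy .
\ee
By Proposition \ref{smooth} the remainder is $O(n^{l+2-\theta k})$. For $m+g_1$ in place of $g$, the remainder is $O(h^k)$.

Choose $a=\delta/200$, $b=\delta/(40(l+4))$ and $h=n^{-b}$. Then fix $k$ so large that both remainders are $O(n^{-2})$, hence $O(\ep^2)$. Apply Proposition \ref{loop}, with $\kappa/2$ in place of $\kappa$, on the disc of center $E+ih$ and radius $h/2$. By Cauchy's estimate, the sum in (\ref{taylor}) for the function $g-m-g_1$ is at most
$$
C\,n^{5a}h^{-l-4}\ep^{5/4}=C\,n^{\delta/20}\ep^{5/4}\le C\,\ep^{6/5}.
$$
Taking imaginary parts completes the proof. \qed

\section{Sectors and spherical shells}

For the Flip Matrix Model, $r(0)=n$, $r(k)=1$ for $n$ values of $k$, and $r(k)=2$ for $n(n-2)/2$ values. So $\ep=3(n-1)/n^2$, and (\ref{hyp}) holds with $\delta=1/4$ for large $n$. We first expand the averages of smooth functions, using the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTH,CGH}.

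\begin{lemma}\label{poly}
For the Flip Matrix Model and every $Q\ge1$, there are linear functionals $L_j$, independent of $n$, such that
$$
\Big|\int F\,d\nu-\sum_{j<Q}L_j(F)\,n^{-j}\Big|\le C_Q\,n^{-Q}\,\|F\|_{C^{4Q+2}(\RR)} .
$$
\end{lemma}

\pf For a unit vector $v$, the variance of $\langle v,Hv\rangle$ is at most $3/n$, because $r(k)\le2$ for $k\ne0$. A net argument gives $\PP(\|H\|\ge y)\le e^{-cny^2}$ for $y\ge A$, where $A$ is a constant. Let $T_i$ be the Chebyshev polynomials rescaled to $[-A,A]$. Outside this interval $|T_i(y)|\le(2|y|/A)^i$. So, if $A$ is large enough,
\be\label{tail}
\int_{|y|>A}|T_i|\,d\nu\le Ce^{-n}\qquad(i\le n).
\ee

Write $\EE\Tr H^{2j}$ as a sum over closed walks in $\Omega$, and group the walks into orbits under signed permutations of the sectors. An orbit of walks which use $s$ of the $N$ pairs $\pm e_\alpha$ has $n(n-2)\cdots(n-2s+2)$ elements. As the moments of $\nu$ stay bounded, the moment of order $2j$ is a polynomial in $1/n$ of degree at most $j$. The odd moments vanish. Hence $\int T_i\,d\nu=\Phi_i(1/n)$, where $\Phi_i$ is a polynomial of degree at most $i$.

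Let $i\ge1$ and $n_i=4i^2$. Every point of $I=[0,1/n_i]$ is within $n_i^{-2}$ of a point $1/n$ with $n\ge n_i$ even. At these points $|\Phi_i|\le C$ by (\ref{tail}). Markov's inequality $\sup_I|\Phi_i'|\le2i^2n_i\sup_I|\Phi_i|$ then gives $\sup_I|\Phi_i|\le2C$. Iterating it gives $\sup_I|\Phi_i^{(j)}|\le C_j\,i^{4j}$.

Expand $F=\sum_iF_iT_i$ on $[-A,A]$. The coefficients obey $|F_i|\le C(1+i)^{-4Q-2}\|F\|_{C^{4Q+2}}$. Define $L_j(F)=\sum_iF_i\,\Phi_i^{(j)}(0)/j!$. For $4i^2\le n$, Taylor's formula for $\Phi_i(1/n)$ has remainder $O(i^{4Q}n^{-Q})$, which is summable against $|F_i|$. The terms with $4i^2>n$ contribute $O(n^{-Q}\|F\|_{C^{4Q+2}})$, both to $F$ on $[-A,A]$ and to each $n^{-j}L_j(F)$. The region $|y|>A$ is controlled by (\ref{tail}). \qed

\noindent{\bf Proof of Theorem \ref{flip}.} Fix $Q\ge5$ and $b=1/(4Q+3)$. Let $n_0$ be a large power of $2$, and put $h=(2^Qn_0)^{-b}$. Use (\ref{taylor}) with $l=0$ and a large fixed $k$. For all even $n\in[n_0,2^Qn_0]$,
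$$
\nu(E)=\int F\,d\nu+O(n^{-Q}),\qquad F(y)=\frac1\pi\im\sum_{j<k}\frac{(-ih)^j}{(y-E-ih)^{j+1}} .
$$
The function $F$ is the same for all these $n$, and $\|F\|_{C^{4Q+2}}\le Ch^{-4Q-3}\le Cn_0$. With $c_j(n_0)=L_j(F)$, Lemma \ref{poly} gives
$$
\nu(E)=\sum_{j<Q}c_j(n_0)\,n^{-j}+O(n_0^{1-Q}).
$$
Compare the formulas for $n_0$ and $2n_0$ at the $Q$ sizes $n=2n_0,4n_0,\dots,2^Qn_0$. Inverting a fixed Vandermonde matrix, we get $|c_j(2n_0)-c_j(n_0)|\le Cn_0^{j+1-Q}$.

For $j\le Q-2$, the coefficient $c_j(n_0)$ is therefore within $O(n_0^{j+1-Q})$ of a limit $a_j(E)$, while $c_{Q-1}(n_0)=O(\log n_0)$. Hence
$$
\nu(E)=\sum_{j\le Q-2}a_j(E)\,n^{-j}+O(n^{1-Q}\log n)
$$
uniformly for $|E|\le2-\kappa$. Since $Q$ is arbitrary and asymptotic coefficients are unique, this is the stated expansion.

Theorem \ref{main} identifies $a_0=\nsc$ and also $a_1$. The values of $r(k)$ give
$$
\sum_kf\Big(\frac{r(k)}n\,m^2\Big)=f(m^2)+2m^4+O(1/n)=\frac{m^4}{(1-m^2)^2}+\frac{2m^4}{1-m^2}+O(1/n).
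$$
For real $E$, the two fractions have real parts $(2-E^2)/(2(4-E^2))$ and $1-E^2$. Substitution in (\ref{nu1}) gives the formula for $a_1$. \qed

\noindent{\bf Proof of Theorem \ref{shells}.} The number of lattice points in a ball of radius $R$ centered at the origin is its volume plus $o(R^{d-1})$ \cite{Kr}. Hence $n\asymp R^{d-1}$.

We have $r(k)=0$ for $|k|>3R$. Let $1\le|k|\le3R$. The unit cubes centered at the points of $\Omega_R\cap(\Omega_R+k)$ consist of points $y$ for which $|y|$ and $|y-k|$ are both $R+O(1)$. Such points satisfy
$$
\Big|\frac{y\cdot k}{|y||k|}-\frac{|k|}{2R}\Big|\le\frac C{|k|}.
$$
So $r(k)/n$ is at most a constant times the area of this zone of the unit sphere. This gives
\be\label{r}
\frac{r(k)}n\le
\begin{cases}
C/|k|,& d\ge3\ \hbox{ or }\ |k|\le R,\\
CR^{-1/2}\big(1+\big||k|-2R\big|\big)^{-1/2},& d=2\ \hbox{ and }\ |k|>R .
\end{cases}
\ee
Let $\ep_3=n^{-4}\sum_kr(k)^3$. Summing (\ref{r}) over $k$, we find
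\begin{align*}
\ep&\le CR^{-1}\log R,&\ep_3&\le CR^{-1}&&(d=2),\\
\ep&\le CR^{-1},&\ep_3&\le CR^{-2}\log R&&(d\ge3).
\end{align*}
By (\ref{r}) there is a fixed integer $j$ such that $r(jk)\le n/2$ for all $k\ne0$. The function $n-r(k)=|\Omega_R\setminus(\Omega_R+k)|$ is subadditive in $k$, so $n-r(k)\ge n/(2j)$. Thus (\ref{hyp}) holds with a fixed $\delta$ for large $R$.

By (\ref{m}), $f(sm^2)=s^2m^4+O(s^3)$ for $0\le s\le1$. For real $E$ we have $2\re m^4=E^4-4E^2+2$. Theorem \ref{main} therefore gives the stated formula, with error $O(\ep_3+\ep^{6/5})$.

It remains to bound $\ep$ from below. Since $\sum_kr(k)=n^2$ has $O(R^d)$ nonzero terms, the Schwarz inequality gives $\ep\ge c/R$. This settles the case $d\ge3$.

For $d=2$ and $C\le\rho\le R$, cut the shell into $O(R/\rho)$ pieces of diameter at most $\rho$. Counting the pairs within each piece gives $\sum_{|k|\le\rho}r(k)\ge cR\rho$. By (\ref{r}), if $A$ is a large constant and $\rho\ge A$, the terms with $|k|\le\rho/A$ contribute at most $cR\rho/2$. The Schwarz inequality then gives
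$$
\sum_{\rho/A<|k|\le\rho}r(k)^2\ge c'R^2 .
$$
Summing over the values $\rho=A^i\le R$, we obtain $\ep\ge c''R^{-1}\log R$. \qed

\end{document}
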